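# THE LIMITS OF COST-AWARE FEASIBLE RECOVERY FOR MULTI-MARGINAL OPTIMAL TRANSPORT WITH BARYCENTER COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative solvers for Multi-Marginal Optimal Transport (MMOT) stop at a tensor whose marginals are wrong by some $\delta$ in $\ell_1$, and then repair it. Rank-one rounding adds an objective error of $\mathcal O(\delta)$. A recent Douglas–Rachford solver, DRMOT, reports 5–10× smaller errors from a cost-aware repair. We determine how far such repairs can go in the worst case. Consider the Wasserstein-barycenter cost for $m$ finitely supported marginals in the unit ball of $\mathbb R^d$, an input that is optimal for its own marginals, and any repair that changes it by at most $R\delta$ in $\ell_1$. Both existing rules have $R=2$. For fixed $m$ and $d$, the best possible worst-case error is $\Theta(\delta/R)$ on the line, $\Theta(\delta/\log^2R)$ for two marginals in the plane, and $\Theta(\delta)$ in every other case. For three planar marginals with $n$ points each, the error remains $\Omega(\delta)$ up to budgets $R$ exponential in $n$. For any fixed step size and small enough $\delta$, actual DRMOT iterates attain these lower bounds. We also prove a better guarantee for a modified cost-aware repair when the cost is smooth, the marginals are bounded below on a full grid, and the marginal error is entrywise small.

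## 1 INTRODUCTION

Multi-Marginal Optimal Transport (MMOT) asks for the cheapest joint distribution with $m$ prescribed marginals. A central application is the Wasserstein barycenter (Agueh and Carlier, 2011). Scaling and splitting methods meet the marginal constraints only in the limit, so guarantees for their output pass through a rounding lemma. The standard lemma converts a marginal error $\delta$ into an objective error $\mathcal O(\delta)$ (Altschuler et al., 2017; Lin et al., 2022). The recent near-linear-time MMOT algorithms of Augustino et al. (2026) still use its rank-one correction.

**Cost-agnostic versus cost-aware recovery.** Rank-one rounding scales the iterate down and fills the deficits with a product measure. Anonymous (2026) instead fills them by solving a residual transport problem. On iterates of the solver DRMOT, including a barycenter of three planar images, this lowers the measured error by a factor of roughly 5–10. That work gives no error bound for the recovered plan.

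**From a recovery rule to a recovery budget.** Both rules change the iterate by at most $2\delta$. This is what makes an inexact residual solver harmless, since its error is multiplied by the mass that it reassigns. To gain more, one could solve the residual problem exactly, choose more carefully which mass to remove, or remove more of it. We cover all three options by allowing *any* feasible plan within $R\delta$ of the iterate, and we ask how the best guarantee decreases with the budget $R$.

**Contributions.**

1. We determine the **optimal worst-case recovery error for barycenter costs**, up to constants, for every fixed $m$ and $d$ (Table 1). Inputs are assumed optimal for their own marginals, as all sufficiently late DRMOT iterates are.
2. For two marginals in the plane, we prove a **rounding lemma with the sharp loss $\delta/\log^2R$**, valid for every non-negative input. For three planar marginals, an **algebraic example with $\mathcal O(\log R)$ points** rules out any decay in $R$.
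3. We show that **DRMOT itself produces the hard inputs**, from its standard initialization, for $\Omega(1/\delta)$ consecutive iterations.
4. For smooth costs and marginals bounded below on a grid, we analyse a **deeper down-scaling** before the cost-aware step.

*Table 1: Worst-case objective error after recovery, for barycenter costs on the unit ball and inputs optimal for their own marginals. Constants depend only on $m$ and $d$.*

| Recovery | Setting | Error |
|---|---|---|
| Rank-one (Lin et al., 2022), $R=2$ | all $m,d$ | $\mathcal O(\delta)$ |
| Best with budget $R$ | $d=1$ | $\Theta(\delta/R)$ |
| Best with budget $R$ | $d=2,\ m=2$ | $\Theta(\delta/\log^2R)$ |
| Best with budget $R$ | $d=2,\ m\ge3$ | $\Theta(\delta)$ |
| Best with budget $R$ | $d\ge3$ | $\Theta(\delta)$ |

**Related theoretical work.** Linear-programming sensitivity (Cook et al., 1986) gives exact recovery with a budget that depends on the support size. Our bounds are uniform in the support size. Borgwardt and Patterson (2021) showed that finding a sparse barycenter of three planar measures is NP-hard, whereas our lower bounds allow unlimited computation.

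The closest mathematical precedent is due to Besicovitch and Schoenberg (1961). They proved that every plane arc has inscribed polygons whose squared side lengths have arbitrarily small sum, and that this fails in space. Our planar bound rests on a sharp quantitative form of their theorem, which we have not seen elsewhere. Its proof uses isoperimetry across scales, an idea that Bădoiu et al. (2006) applied to ultrametrics. Our two-marginal examples adapt the arc of Whitney (1935), in Hilbert-curve order. The three-marginal example uses the known optimality of zero-sum plans for the repulsive harmonic cost (see Di Marino et al., 2017). The grid result uses a discrete form of the flow construction of Moser (1965).

## 2 Preliminaries

**Notation.** Tensors are indexed by *cells* in $\Omega_1\times\dots\times\Omega_m$, where each $\Omega_k$ is finite. The marginal operator is $\mathcal M(X)=(r_1(X),\dots,r_m(X))$. Its adjoint is $(\mathcal M^*u)(x)=\sum_ku_k(x_k)$, and tensors of this form are called *additive*. Let $\Pi(p)=\{X\ge0:\mathcal M(X)=p\}$ and $\mathrm{OT}(p)=\min_{X\in\Pi(p)}\langle C,X\rangle$. For target probability vectors $p=(p_k)$ and $X\ge0$, put

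$$\delta(X)=\sum_k\|r_k(X)-p_k\|_1,\qquad \operatorname{gap}(X)=\langle C,X\rangle-\mathrm{OT}(\mathcal M(X)).$$

For a feasible plan, the gap is its objective error. Adding an additive tensor to $C$ changes no gap. We call $X$ *self-optimal* if $\operatorname{gap}(X)=0$.

Unless stated otherwise, the $\Omega_k$ lie in the unit ball of $\mathbb R^d$ and $C$ is the barycenter cost

$$C(x)=\min_z\sum_k|x_k-z|^2=\sum_k|x_k|^2-\frac1m\Big|\sum_kx_k\Big|^2. \tag{1}$$

**Definition 2.1 (Optimal recovery error).** For $R\ge2$, let

$$G_{m,d}(R)=\sup\ \min\left\{\frac{\operatorname{gap}(\widehat X)}{\delta(X)}:\ \widehat X\in\Pi(p),\ \|\widehat X-X\|_1\le R\,\delta(X)\right\}.$$

The supremum is over all supports, all targets $p$, and all self-optimal $X$ with $\delta(X)>0$.

**The standard guarantee.** Scaling down overfull slices, one mode at a time, gives $\bar X\le X$ with marginals at most $p$. It removes mass at most $\sum_k\|(r_k(X)-p_k)_+\|_1$. Hence every completion $\widehat X=\bar X+K\in\Pi(p)$ with $K\ge0$ satisfies

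$$\|\widehat X-X\|_1\le\delta(X)+(m-1)(\|X\|_1-1)\le2\delta(X).$$

This covers both rank-one and cost-aware recovery. The bound $2\delta(X)$ holds for targets of any common mass.

Suppose that $C$ is entrywise within $\beta$ of an additive tensor, and subtract that tensor. Rounding $X$ then raises the cost by at most $2\beta\delta(X)$. So does rounding an optimal plan for $p$ to the marginals of $X$. Therefore

$$\operatorname{gap}(\widehat X)\le\operatorname{gap}(X)+4\beta\,\delta(X). \tag{2}$$

For the cost (1), we may take $\beta=m/2$.

**Douglas–Rachford splitting.** With step size $\lambda>0$ and $\mathcal A=\{X:\mathcal M(X)=p\}$, DRMOT starts from $Y^{(0)}=\bigotimes_kp_k+\lambda C$ and iterates

$$X^{(t)}=[Y^{(t-1)}-\lambda C]_+,\qquad Y^{(t)}=\mathsf{Proj}_{\mathcal A}(2X^{(t)}-Y^{(t-1)})+Y^{(t-1)}-X^{(t)}. \tag{3}$$

## 3 Optimal Recovery Rates

### 3.1 The three regimes

**Theorem 3.1 (Optimal recovery error).** *Fix $m\ge2$ and $d\ge1$. For all $R\ge2$, with constants depending only on $m$ and $d$,*

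$$G_{m,d}(R)=\begin{cases}\Theta(1/R),&d=1,\\ \Theta(1/\log^2R),&d=2,\ m=2,\\ \Theta(1),&\text{otherwise.}\end{cases}$$

Thus, improving the worst-case guarantee by a large factor $A$ needs a budget $\Theta(A)$ on the line and $\exp(\Theta(\sqrt A))$ for two planar marginals. In every other case, no budget independent of the support size suffices.

The third upper bound is (2), and the other two are proved in Appendices 7 and 8. Their constructions use an optimal plan, so they show what is attainable but do not give fast algorithms. Appendix 9 proves the lower bounds.

### 3.2 Two marginals in the plane

The planar upper bound needs no optimality assumption on the input.

**Theorem 3.2 (Planar rounding).** *Let $m=d=2$ and $R\ge2$. For every $X\ge0$ there is $\widehat X\in\Pi(p)$ with $\|\widehat X-X\|_1\le R\,\delta(X)$ and*

$$\operatorname{gap}(\widehat X)\le\operatorname{gap}(X)+\mathcal O\!\left(\frac{\delta(X)}{\log^2R}\right),$$

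*where the implied constant is absolute.*

The proof shortens the alternating paths between $X$ and an optimal plan. A path that resists shortening yields, after rescaling, $M$ points with $|w_i-w_j|^2\ge|i-j|$. We show that such points need a disc of radius $\Omega(\sqrt M\log M)$, a logarithmic factor more than packing alone requires.

### 3.3 Three marginals in the plane

With three marginals, the difference of two plans need not split into paths. A correction may then have to pass through stages that each multiply the mass being moved.

**Theorem 3.3 (Exponential budgets are necessary).** *Fix $m\ge3$ and $d\ge2$. There is $c>0$ with the following property. For every $R\ge2$, there are an instance with $\mathcal O(\log R)$ points per marginal and a self-optimal $X$ with $\delta(X)>0$ such that*

$$\operatorname{gap}(\widehat X)\ge c\,\delta(X)\quad\text{for all }\widehat X\in\Pi(p)\text{ with }\|\widehat X-X\|_1\le R\,\delta(X).$$

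*The same holds for three marginals in $[-3,3]$ with cost $\psi(a_1+a_2+a_3)$, for any fixed $\psi\in C^2(\mathbb R)$ with $\psi''>0$.*

The second statement includes an exponential loss on pooled risk. The support size is optimal up to a constant factor. Indeed, with $n$ points per marginal and fixed $m$, Hadamard's inequality bounds the subdeterminants of $\mathcal M$ by $2^{\mathcal O(n)}$. The sensitivity theorem of Cook et al. (1986) then places an optimal plan within $2^{\mathcal O(n)}\delta(X)$ of every self-optimal $X$.

## 4 Recovery Along DRMOT Trajectories

A solver might never generate the inputs behind a worst-case bound. DRMOT does generate them.

**Theorem 4.1 (Hard DRMOT iterates).** *On every instance, all sufficiently late iterates of (3) are self-optimal.*

*Moreover, for all $m\ge2$, $d\ge1$ and $R\ge2$, there are supports, positive marginals $q$ and a direction $\phi$ with the following property. For every $\lambda>0$ there are $c_1,c_2,\epsilon_0>0$ such that, if $p=q+\epsilon\phi$ with $0<\epsilon<\epsilon_0$ and*

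$$c_1\log(1/\epsilon)\le t\le c_2/\epsilon,$$

*then $X^{(t)}$ is self-optimal and $\epsilon/2\le\delta(X^{(t)})\le2\epsilon$. Every feasible plan within $\ell_1$-distance $R\,\delta(X^{(t)})$ of it has gap at least $c\,G_{m,d}(R)\,\delta(X^{(t)})$, where $c>0$ depends only on $m$ and $d$.*

Both default step sizes of Anonymous (2026) depend only on the cost and the support sizes, so both are covered. In the third regime, no budget-$R$ recovery improves on rank-one rounding of these iterates by more than a constant factor independent of $R$. Appendix 10 gives the proof.

## 5 Better Recovery on Full Grids

The examples for $d\ge2$ have thin supports. When the marginals fill a grid, a small change to cost-aware recovery helps for all $m$ and $d$: keep only $(1-\tau)X$, with $\tau$ well above the marginal error.

**Theorem 5.1 (Deeper down-scaling).** *Let every $\Omega_k$ be the grid $\{0,h,\dots,1-h\}^d$ with $n=h^{-d}$ points, and let $C$ be the restriction of a $C^2$ function on $[0,1]^{md}$. Suppose that $X$ is self-optimal with unit mass, and that, entrywise, $p_k\ge\kappa/n$ and $|r_k(X)-p_k|\le\epsilon/n$, where $\kappa,\epsilon>0$.*

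*If $4\epsilon/\kappa\le\tau<1$, the residual marginals $p_k-(1-\tau)r_k(X)$ are non-negative. For any plan $K$ with these marginals and $\operatorname{gap}(K)\le\zeta\tau$,*

$$\operatorname{gap}\big((1-\tau)X+K\big)\le\mathcal O\!\left(\frac{\epsilon^2}{\kappa\tau}+h\epsilon\right)+\zeta\tau.$$

*The implied constant depends only on $m$, $d$ and the $C^2$ norm of the cost.*

Here $\zeta$ is the residual solver's error per unit mass. When $\tau=\epsilon/\sqrt{\kappa\zeta}$ is admissible, the error is $\mathcal O\big(\epsilon(\sqrt{\zeta/\kappa}+h)\big)$, compared with $\mathcal O(\epsilon)$ from (2). The proof is in Appendix 11.

## 6 Conclusion

For barycenter costs, a larger recovery budget improves the order of the worst-case error only on the line and, very slowly, for two marginals in the plane. For three planar marginals, rank-one rounding already has the optimal order, even on DRMOT iterates. Unbounded gains there require further structure, such as the density bound in Theorem 5.1, or a budget exponential in the support size.

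We have not optimised the constants, and our examples take $\delta$ small in terms of $R$. The results therefore do not contradict the gains measured on particular benchmarks. Attaining the planar rate without first computing an optimal plan remains open.

## 7 Proof of Theorem 3.2: planar rounding

### 7.1 An area bound for separated sequences

**Lemma 7.1.** *If $w_1,\dots,w_M\in\mathbb R^2$ satisfy $|w_i-w_j|^2\ge|i-j|$ and lie in a disc of radius $D$, then $D=\Omega(\sqrt M\log M)$.*

*Proof.* Define

$$\rho(z)=\min_i|z-w_i|,\qquad \Psi(z)=\min_i\big(i+2|z-w_i|^2\big).$$

Since $|i-j|\le2|z-w_i|^2+2|z-w_j|^2$, we have

$$|\Psi(z)-j|\le2|z-w_j|^2\quad\text{for every }j. \tag{4}$$

Let $i$ attain $\Psi(z)$, let $j$ attain $\rho=\rho(z)$, and put $\rho'=|z-w_i|$. Then $2(\rho'^2-\rho^2)\le j-i\le(\rho+\rho')^2$, so $\rho'\le3\rho$. Hence $|\nabla\Psi|=4\rho'\le12\rho$ almost everywhere.

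For an integer $l\ge1$ and an open interval $I\subset[1,M]$ of length $4^l$, let

$$E(I)=\{z:\Psi(z)\in I,\ \rho(z)<2^l\},\qquad a_l=4^{-l}\inf_{|I|=4^l}\operatorname{area}E(I).$$

If $l=1$, choose an integer $j$ within $1/2$ of the centre of $I$. By (4), $E(I)$ contains the disc $|z-w_j|^2<3/4$. Thus $a_1\ge1/2$.

Now let $l\ge2$ and $s=2^l$, and let $t$ be the centre of $I$. With $\chi(x)=\min\{1,[2-2x]_+\}$, set

$$v=\chi(\rho/s)\,\chi(2|\Psi-t|/s^2).$$

This Lipschitz function vanishes outside $E(I)$. It equals one on $E(I')$, where $I'$ is the concentric interval of length $4^{l-1}$. Almost everywhere,

$$|\nabla v|\le\frac2s\mathbf 1_{\{\rho\ge s/2\}}+\frac{48\rho}{s^2}\le\frac{52\rho}{s^2}.$$

The planar Sobolev inequality gives $\|\nabla v\|_{L^1}\ge2\sqrt\pi\,\|v\|_{L^2}\ge s\sqrt{\pi a_{l-1}}$. Therefore

$$\int_{E(I)}2^{-l}\rho\ \ge\ \frac{4^l}{30}\sqrt{a_{l-1}}. \tag{5}$$

For $2\le j\le l$, cut $I$ into $4^{l-j}$ intervals of length $4^j$. Their sets $E(\cdot)$ are disjoint and lie in $E(I)\cap\{\rho<2^j\}$. Applying (5) to each gives

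$$\int_{E(I)}2^{-j}\rho\,\mathbf 1_{\{\rho<2^j\}}\ \ge\ \frac{4^l}{30}\sqrt{a_{j-1}}.$$

Summed over $j$, the integrands are at most $2$. Hence $a_l\ge\frac1{60}\sum_{j=1}^{l-1}\sqrt{a_j}$, and induction yields $a_l\ge(l/240)^2$.

Take the largest $l$ with $4^l\le M-1$. Since $E(I)$ lies in a disc of radius $D+2^l$,

$$\sqrt\pi\,(D+2^l)\ge2^l\,l/240.$$

This proves the claim for large $M$. For bounded $M\ge2$, use $D\ge1/2$. □

### 7.2 Cutting a sequence into blocks

**Lemma 7.2.** *For $R$ above an absolute constant, every sequence $w_0,\dots,w_L$ in the unit disc can be partitioned into at most $R-1$ consecutive blocks $[i,j]$ such that*

$$\sum_{[i,j]}|w_i-w_j|^2=\mathcal O(1/\log^2R).$$

*Proof.* Charge a block $[i,j]$ the amount $1+R|w_i-w_j|^2$. Let $\Phi(j)$ be the least total charge of a partition of $\{0,\dots,j\}$, with $\Phi(-1)=0$. Put $M=\lceil\Phi(L)/2\rceil$. For $1\le l\le M$, let $j_l$ be the first index with $\Phi(j_l)>2(l-1)$.

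For $l<l'$, append the block $[j_l,j_{l'}]$ to an optimal partition ending at $j_l-1$. This gives

$$2(l'-1)<\Phi(j_{l'})\le2(l-1)+1+R|w_{j_l}-w_{j_{l'}}|^2.$$

The points $\sqrt R\,w_{j_l}$ therefore satisfy Lemma 7.1 with $D=\sqrt R$. It follows that $\Phi(L)\le2M=\mathcal O(R/\log^2R)$. This bounds both the number of blocks and $R$ times the required sum. □

Sampling finely, every curve in the unit disc therefore has an inscribed polygon with at most $2R$ sides whose squared lengths sum to $\mathcal O(1/\log^2R)$. The arcs in Section 9.2 show that this rate is sharp.

### 7.3 Shortening alternating paths

For bounded $R$, Theorem 3.2 follows from (2). Otherwise, let $X^\star$ be optimal for $p$, and view $X^\star-X$ as a signed flow from rows to columns. Flow decomposition gives

$$X^\star-X=D_0+\sum_\pi\omega_\pi D_\pi,\qquad \omega_\pi>0,\qquad \sum_\pi\omega_\pi=\delta(X)/2.$$

Here $D_0$ has zero marginals, each $D_\pi$ is a path with alternating entries $\pm1$, and all terms agree in sign with $X^\star-X$. In particular, their negative parts sum to at most $X$.

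List the positive cells of a path in order as $(x_0,y_0),\dots,(x_L,y_L)$. Its negative cells are the $(x_{l+1},y_l)$ and at most one more at each end. Apply Lemma 7.2 to $w_l=(x_l+y_l)/2$. Paths without positive cells are left unchanged.

Write $e_{x,y}$ for a unit mass at $(x,y)$. For each block $[i,j]$ with $i<j$, define

$$Z=e_{x_j,y_i}+\sum_{i<l<j}e_{x_l,y_l}-\sum_{i\le l<j}e_{x_{l+1},y_l},\qquad E=e_{x_i,y_j}+e_{x_j,y_i}-e_{x_i,y_i}-e_{x_j,y_j}.$$

Both have zero marginals. Adding $E-Z$ replaces the block's part of the path by the single cell $e_{x_i,y_j}$. Let $Z_\pi$ and $E_\pi$ be the sums over the blocks of $\pi$, and set

$$\widehat X=X+\sum_\pi\omega_\pi(D_\pi-Z_\pi+E_\pi),\qquad X'=X+D_0+\sum_\pi\omega_\pi Z_\pi.$$

Each of these subtracts only negative cells of the original decomposition, so both are non-negative. Thus $\widehat X\in\Pi(p)$, and $X'$ has the marginals of $X$. A shortened path has at most $2R-1$ cells, so $\|\widehat X-X\|_1\le R\,\delta(X)$.

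Since $\widehat X+X'=X^\star+X+\sum_\pi\omega_\pi E_\pi$,

$$\operatorname{gap}(\widehat X)=\langle C,X-X'\rangle+\sum_\pi\omega_\pi\langle C,E_\pi\rangle.$$

The first term is at most $\operatorname{gap}(X)$. For $C(x,y)=|x-y|^2/2$, each block contributes

$$\langle C,E\rangle=\langle x_i-x_j,\,y_i-y_j\rangle\le|w_i-w_j|^2.$$

Lemma 7.2 completes the proof. □

## 8 Proof of Theorem 3.1: upper bound on the line

By (2), we may assume $R\ge9$. If $X=0$, an optimal plan is within budget. Otherwise, dividing $X$ by its mass changes it by at most $\delta(X)$ and at most doubles its marginal error. We therefore first treat $X$ of unit mass, with marginals $q$ and error $\delta$.

On the line, $C=\frac1m\sum_{k<l}(x_k-x_l)^2$. The unique optimal plan is the quantile coupling, because it minimises all pairwise terms at once. Thus $X$ and the optimum $X^\star$ are the laws of $(Q_k(t))_k$ and $(P_k(t))_k$ for uniform $t\in(0,1)$, where $Q_k$ and $P_k$ are the quantile functions of $q_k$ and $p_k$.

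Let $q_k^{\le t}$ be the lowest mass $t$ of $q_k$, and define $p_k^{\le t}$ likewise. Then

$$\|q_k^{\le t}-p_k^{\le t}\|_1\le\|q_k-p_k\|_1. \tag{6}$$

To see this, let $b$ be the largest atom of either truncation, and assume by symmetry that $q_k^{\le t}(b)\le p_k^{\le t}(b)$. The difference $q_k^{\le t}-p_k^{\le t}$ can be positive only below $b$, where $p_k^{\le t}=p_k$. Its positive part is therefore at most $(q_k-p_k)_+$. Since the masses agree, (6) follows.

The function $\sum_k(P_k+Q_k)$ is non-decreasing with values in $[-2m,2m]$. Partition $(0,1)$ into at most $r$ intervals $B$, on each of which it varies by at most $4m/r$. Let $X_B$ and $X_B^\star$ be the corresponding parts of the two plans. Both are self-optimal. By (6), their marginals differ by $\delta_B\le2\delta$ in total.

There are two cases.

- If their $k$-th marginals have disjoint supports for some $k$, replace $X_B$ by $X^\star_B$. This changes it by at most $\delta_B$ and leaves no gap.
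- Otherwise, $\sum_kx_k$ varies by at most $4m/r$ over the product of the combined supports. By (1), the cost there is within $\beta=4m/r^2$ of an additive tensor. Round $X_B$ to the marginals of $X_B^\star$. This changes it by at most $2\delta_B$ and, by (2), leaves a gap of at most $4\beta\delta_B$.

The resulting plan is within $4r\delta$ of $X$ and has gap at most $32m\delta/r$. Including the normalisation, the budget used is at most $8r+1$. Taking $r=\lfloor(R-1)/8\rfloor$ proves $G_{m,1}(R)=\mathcal O(1/R)$. □

## 9 Proof of Theorems 3.1 and 3.3: lower bounds

### 9.1 Approximate dual certificates

Suppose that $C$ is an additive tensor plus $S\ge0$, and that $\Gamma=\{S=0\}$ meets every slice. Let $U$ be the uniform distribution on $\Gamma$ and $q=\mathcal M(U)$. Every $X\ge0$ supported on $\Gamma$ is self-optimal.

A *certificate* consists of $\phi=(\phi_k)$, $f=(f_k)$ and $\theta>0$ such that:

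- **(C1)** each $\phi_k$ sums to zero, $\sum_k\|\phi_k\|_1=1$, and $\mathcal M^*\phi=0$ on $\Gamma$;
- **(C2)** $|\mathcal M^*f|\le S+\theta$ entrywise;
- **(C3)** $\langle u,\phi\rangle\le\theta$ whenever $\mathcal M^*u\le S$ with equality on $\Gamma$.

Its *height* is $H=\langle f,\phi\rangle$.

**Lemma 9.1.** *Let $p=q+\epsilon\phi$ with $\epsilon>0$ small enough. For every $X\ge0$ supported on $\Gamma$ and every $\widehat X\in\Pi(p)$,*

$$\operatorname{gap}(\widehat X)\ge\langle f,p-\mathcal M(X)\rangle-\theta\epsilon-\theta\|\widehat X-X\|_1. \tag{7}$$

*Proof.* By (C3) and linear-programming duality, some tensor $W$ satisfies $\mathcal M(W)=\phi$, $W\ge0$ off $\Gamma$, and $\langle S,W\rangle\le\theta$. For small $\epsilon$ we have $U+\epsilon W\in\Pi(p)$, so $\operatorname{gap}(\widehat X)\ge\langle S,\widehat X\rangle-\theta\epsilon$. Since $S$ vanishes on the support of $X$, (C2) gives

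$$\langle f,p-\mathcal M(X)\rangle=\langle\mathcal M^*f,\widehat X-X\rangle\le\langle S,\widehat X\rangle+\theta\|\widehat X-X\|_1.\qquad\square$$

Taking $X=U$, for which $\delta(X)=\epsilon$, yields

$$G_{m,d}(R)\ge H-(R+1)\theta. \tag{8}$$

Each construction below uses two or three modes. The remaining modes have $\Omega_k=\{0\}$ and $f_k=\phi_k=0$. Examples embed unchanged in higher dimensions.

### 9.2 Certificates from arcs

Suppose that a polygonal arc from $a$ to $b$ carries a function $F$ with

$$|F(x)-F(y)|\le|x-y|^2+\theta.$$

Let $\Omega_1=\Omega_2$ consist of points $a=z_0,\dots,z_L=b$ along the arc, so finely spaced that $\sum_i|z_{i+1}-z_i|^2\le\theta$. By (1), we may take $S=|x-y|^2/m$, so $\Gamma$ is the diagonal. Put

$$\phi_1=-\phi_2=\tfrac14(\mathbf 1_{\{b\}}-\mathbf 1_{\{a\}}),\qquad f_1=-f_2=F/m.$$

Conditions (C1) and (C2) are immediate. An additive tensor vanishing on $\Gamma$ has the form $u_1(x)-u_1(y)$. If it is at most $S$, summing along the arc gives $u_1(b)-u_1(a)\le\theta$, which proves (C3). The height is $H=(F(b)-F(a))/(2m)$.

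**The line.** Take the arc $[0,1]$ and $F(x)=2\sqrt\theta\,x$, with $\sqrt\theta=1/(2m(R+1))$. Then (8) gives $G_{m,1}(R)\ge1/(4m^2(R+1))$.

**The plane and space.** Let $d\in\{2,3\}$, $0<\gamma\le1/3$ and $s=(1-\gamma)/2$. We build arcs $\mathcal K_j\subset[0,1]^d$ from the origin to $(1,0,\dots,0)$, with functions $F_j:\mathcal K_j\to[0,1]$ equal to $0$ and $1$ at the two ends. After centring, the cube lies in the unit ball. Let $\mathcal K_0$ be the straight edge and $F_0(x)=x_1$.

For $v\in\{0,1\}^d$, the subcube $(1-s)v+s[0,1]^d$ has corners $(1-s)v+se$, with $e\in\{0,1\}^d$. Visit the subcubes in the following order, entering and leaving at the listed corners.

| $d=2$: subcube | 00 | 01 | 11 | 10 |
|---|---|---|---|---|
| entry | 00 | 00 | 00 | 11 |
| exit | 01 | 10 | 10 | 10 |

| $d=3$: subcube | 000 | 001 | 011 | 010 | 110 | 111 | 101 | 100 |
|---|---|---|---|---|---|---|---|---|
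| entry | 000 | 000 | 000 | 011 | 011 | 110 | 110 | 101 |
| exit | 001 | 010 | 010 | 111 | 111 | 100 | 100 | 100 |

Entry and exit are adjacent corners, so a similar copy of $\mathcal K_{j-1}$ joins them inside the subcube. Each exit is joined to the next entry by an axis-parallel connector of length $\gamma$. This defines $\mathcal K_j$. On the $i$-th copy, $0\le i<2^d$, let $F_j=2^{-d}(i+F_{j-1})$. On each connector, let $F_j$ be constant.

We claim that

$$|F_j(x)-F_j(y)|\le\Lambda_j|x-y|^2+2^{-dj},\qquad \Lambda_j=\gamma^{-2}\max\{1,(2^ds^2)^{-j}\}. \tag{9}$$

This is clear for $j=0$. For $j\ge1$, it follows by induction within one subcube, and it is trivial within one connector. If $x$ is in a subcube and $y$ is on an adjacent connector, replace $y$ by their shared corner. This preserves $F_j(y)$ and does not increase $|x-y|$. Any other two pieces are disjoint cells of the grid $\{0,s,1-s,1\}^d$. They are at least $\gamma$ apart, so $\Lambda_j|x-y|^2\ge1$. This proves (9).

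Use $F=F_j/\Lambda_j$ and $\theta=2^{-dj}/\Lambda_j$, where $j$ is the least integer with $2^{dj}\ge4m(R+1)$. Then (8) gives $G_{m,d}(R)\ge1/(4m\Lambda_j)$.

- For $d=2$, take $\gamma=1/(j+2)$. Then $\Lambda_j\le e^2(j+2)^2=\mathcal O(\log^2R)$.
- For $d=3$, take $\gamma=1/5$. Then $8s^2>1$ and $\Lambda_j=25$.

### 9.3 A certificate from Galois conjugation

Let $e_1,e_2,e_3$ be unit vectors in the plane at mutual angles of $120^\circ$. Then

$$\Big|\sum_ka_ke_k\Big|^2=\tfrac32\sum_ka_k^2-\tfrac12\Sigma^2,\qquad\Sigma=a_1+a_2+a_3.$$

For $x_k=a_ke_k/3$ with $|a_k|\le3$, the cost (1) is therefore additive plus $S=\Sigma^2/(18m)$. For the cost $\psi(\Sigma)$, take $S=\psi(\Sigma)-\psi(0)-\psi'(0)\Sigma$. After multiplying $\psi$ by a positive constant, both cases satisfy

$$\kappa\Sigma^2\le S\le\Sigma^2\quad\text{for a fixed }\kappa\in(0,1].$$

Write $a\mapsto a'$ for the automorphism of $\mathbb Q(\sqrt{13})$ that negates $\sqrt{13}$. Let $\sigma=(1+\sqrt{13})/6\approx0.768$, so that $\sigma'\approx-0.434$. Then

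$$3\sigma^2=\sigma+1,\qquad|\sigma'|<\sigma^2<1.$$

**Lemma 9.2.** *There is $c_0>0$ such that $c_0|\Sigma'|\le\Sigma^2$ for every sum $\Sigma$ of at most three terms $i\sigma^j$ with integers $|i|\le3$ and $j\ge0$.*

*Proof.* If $\Sigma=0$, then $\Sigma'=0$. Suppose that $|\Sigma'|/\Sigma^2\to\infty$ along a sequence of nonzero sums, chosen to use as few nonzero terms as possible.

Dividing by a power of $\sigma$, we may make the least exponent in each sum zero. This does not decrease the ratio, since $|\sigma'|<\sigma^2$. Along a subsequence, the coefficients are fixed and each exponent is either fixed or tends to infinity. At least one is fixed.

Since $|\Sigma'|\le9$, we have $\Sigma\to0$, so the fixed terms sum to zero. Deleting them gives the same sums with fewer terms, a contradiction. □

For $\ell\ge2$, define

$$A=\{i\sigma^j:|i|\le3,\ 0\le j\le\ell\},\qquad B=A\cup\{\pm2^{-i}\sigma^j:\ 1\le i\le4\ell,\ j\in\{\ell-1,\ell\}\}.$$

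Index all three modes by $B$, which has $\mathcal O(\ell)$ elements. Then $\Gamma$ is the set of zero-sum triples. For $k=1,2,3$, set

$$\phi_k(a)=\frac{a'}Z,\qquad f_k(a)=\frac{\kappa c_0}2\,a'\,\mathbf 1_A(a),\qquad\theta=3\sigma^{2\ell-2},$$

where $Z=3\sum_{a\in B}|a'|\le78$. The terms $a=\pm1$ alone give $H\ge\kappa c_0/26$.

**Condition (C1).** This holds because $B=-B$ and conjugation is additive.

**Condition (C2).** In a triple with sum $\Sigma$, replace the entries outside $A$ by zero, and call the new sum $\widetilde\Sigma$. Then $|\widetilde\Sigma-\Sigma|\le\frac32\sigma^{\ell-1}$. By Lemma 9.2,

$$|\mathcal M^*f|=\tfrac12\kappa c_0|\widetilde\Sigma'|\le\tfrac12\kappa\widetilde\Sigma^2\le\kappa\Sigma^2+\theta\le S+\theta.$$

**Condition (C3).** Let $\mathcal M^*u$ vanish on $\Gamma$. Subtracting constants that sum to zero, assume $u_k(0)=0$ for all $k$. The permutations of $(a,-a,0)$ show that $u_1,u_2,u_3$ are one odd function, which we call $u$. The triples $(a,b,-a-b)$ show that $u(a+b)=u(a)+u(b)$ whenever $a,b,a+b\in B$.

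If also $\mathcal M^*u\le S$, the triples $(\pm a,0,0)$ give $|u(a)|\le a^2$. Hence, for $j\in\{\ell-1,\ell\}$,

$$|u(\sigma^j)|=2^{4\ell}\,|u(2^{-4\ell}\sigma^j)|\le2^{-4\ell}.$$

The relation $3\sigma^2=\sigma+1$ gives $u(\sigma^j)=3u(\sigma^{j+2})-u(\sigma^{j+1})$ for $j\le\ell-2$. Backward induction yields $|u(\sigma^j)|\le4^{\ell-j}2^{-4\ell}$. Thus $|u|\le3\cdot4^{-\ell}\le\theta$ on $B$, which proves (C3).

Finally, choose $\ell=\mathcal O(\log R)$ with $(R+1)\theta\le\kappa c_0/52$. Lemma 9.1 with $X=U$ proves Theorem 3.3 and the last case of Theorem 3.1. □

## 10 Proof of Theorem 4.1: stalled DRMOT iterates

**Late iterates.** Let $P=\mathcal M^\dagger\mathcal M$ be the orthogonal projection onto additive tensors, and let $P^\perp=I-P$. Write $V_+=\max(V,0)$ and $V_-=\min(V,0)$. In the variable $V=Y-\lambda C$, iteration (3) starts from $V^{(0)}=\bigotimes_kp_k$, has $X^{(t+1)}=V_+^{(t)}$, and applies

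$$T_p(V)=P^\perp V_++PV_-+\mathcal M^\dagger p-\lambda P^\perp C.$$

This map is firmly non-expansive and its orbits converge (Lions and Mercier, 1979). At a fixed point, $V_+\in\Pi(p)$ and $C+V_-/\lambda$ is additive. Hence $-V_-/\lambda$ is an optimal dual slack. Late iterates vanish wherever the limiting slack is positive, so they are self-optimal.

**The unperturbed limit.** Take a barycenter certificate from Appendix 9 with $H-(R+1)\theta=\Omega(G_{m,d}(R))$. Let $V^\infty$ be the limit of the orbit for the marginals $q$. Then $-V_-^\infty/\lambda=S-\mathcal M^*u$ for some $u$. Complementary slackness with $U$ gives $\mathcal M^*u=0$ on $\Gamma$.

Consider the involution of cells that swaps the first two modes in Section 9.2, or negates all entries in Section 9.3. It preserves $S$, $\bigotimes_kq_k$ and the space of additive tensors. Since $P^\perp C=P^\perp S$, it preserves $V^\infty$, and hence $\mathcal M^*u$. But the proofs of (C3) showed that every additive tensor vanishing on $\Gamma$ is odd under this involution. Thus $\mathcal M^*u=0$ and $V_-^\infty=-\lambda S$. In particular, $V^\infty\le-3\rho$ off $\Gamma$ for some $\rho>0$.

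**The perturbed orbit.** For $p=q+\epsilon\phi$, we have $T_p=T_q+\epsilon g$, where $g=\mathcal M^\dagger\phi$. Each $\phi_k$ sums to zero and the modes with $\phi_k\ne0$ have equal size, so $\mathcal M\mathcal M^*\phi$ is a positive multiple of $\phi$. Hence $g$ is a multiple of $\mathcal M^*\phi$. By (C1), it vanishes on $\Gamma$.

Fix a time $t_0$ at which the orbit for $q$ is within Euclidean distance $\rho/2$ of $V^\infty$. For small $\epsilon$, the iterate $V^{(t_0)}$ for $p$ is within $\rho$ of $V^\infty$. So are all the points $W^{(j)}=T_q^j(V^{(t_0)})$, by non-expansiveness.

While $j\epsilon\|g\|_\infty\le\rho$, adding $j\epsilon g$ to $W^{(j)}$ changes only its negative part. Since $Pg=g$, induction gives

$$V^{(t_0+j)}=W^{(j)}+j\epsilon g,\qquad X^{(t_0+j+1)}=W_+^{(j)}.$$

These iterates are supported on $\Gamma$.

The map $T_q$ is piecewise affine. By Robinson (1981), the distance from $W$ to its fixed-point set is therefore at most a constant times $\|W-T_q(W)\|$, uniformly on bounded sets. With firm non-expansiveness, this makes the distance of $W^{(j)}$ decay geometrically, at a rate independent of $\epsilon$. Thus, in a window $c_1\log(1/\epsilon)\le t\le c_2/\epsilon$,

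$$\sum_k\|r_k(X^{(t)})-q_k\|_1\le\epsilon^2.$$

In this window, $|\delta(X^{(t)})-\epsilon|\le\epsilon^2$. By (7), every feasible plan within budget has gap at least $\epsilon\,(H-(R+1)\theta)-\mathcal O(\epsilon^2)$. Taking $\epsilon_0$ small proves the theorem. □

## 11 Proof of Theorem 5.1: deeper down-scaling

Let $q=\mathcal M(X)$, $p^t=p+t(p-q)$ and $\Phi(t)=\mathrm{OT}(p^t)$. The function $\Phi$ is convex, and $p_k^t\ge\kappa/(2n)$ for $|t|\le\kappa/(2\epsilon)$. The residual marginals are $\tau p^{t_*}$, where $t_*=(1-\tau)/\tau$, so they are non-negative. Apart from the solver's error $\zeta\tau$, the gap is

$$(1-\tau)\left[\frac{\Phi(t_*)-\Phi(0)}{t_*}-\big(\Phi(0)-\Phi(-1)\big)\right].$$

It therefore suffices to bound the increase in the slope of $\Phi$ over $[-1/\tau,1/\tau]$.

**Routing the error.** By averaging over one coordinate at a time, write $p_k-q_k$ as a sum of $d$ functions bounded by $2\epsilon/n$, the $i$-th of which sums to zero on every grid line in direction $i$. Their partial sums give a flow on grid edges with net inflow $p_k-q_k$. It carries at most $2\epsilon/(nh)$ on each edge.

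Put $s=\kappa h/(8md\epsilon)$ and fix $|t|\le\kappa/(2\epsilon)$. Take an optimal plan for $p^t$ and an optimal dual slack $S=C-\mathcal M^*u\ge0$. In each mode $k$, send $\pm s$ times the flow along every edge. The mass is taken proportionally from the cells whose $k$-th coordinate is the edge's tail, and only that coordinate changes.

Each edge takes at most a fraction $1/(2md)$ of a cell, so we obtain non-negative plans $X^\pm\in\Pi(p^{t\pm s})$. The additive parts of the costs cancel in the second difference, giving

$$\Phi(t+s)+\Phi(t-s)-2\Phi(t)\le\langle S,X^++X^-\rangle. \tag{10}$$

**Bounding the slack.** Every grid point lies in a cell with $S=0$. Hence $u_k$ changes by $\mathcal O(h)$ between neighbours, and any single move from such a cell has slack $\mathcal O(h)$.

At an interior point $x$ of a grid line, the slacks of the two opposite moves are non-negative. Their sum is $\mathcal O(h^2)-\Delta^2u_k(x)$, where $\Delta^2$ is the second difference along the line. These bounds telescope to $\mathcal O(h)$ along each line. There are $mdnh$ lines, so the right side of (10) is

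$$\mathcal O\!\left(\frac{s\epsilon}{nh}\cdot nh\cdot h\right)=\mathcal O(s\epsilon h).$$

Consecutive secant slopes of $\Phi$ on $s\mathbb Z$ therefore differ by $\mathcal O(\epsilon h)$. Sum over the points $t\in s\mathbb Z$ with $|t|\le1/\tau+s\le\kappa/(2\epsilon)$. By convexity, the slope increases over $[-1/\tau,1/\tau]$ by at most

$$\mathcal O\!\left(\epsilon h\Big(1+\frac1{s\tau}\Big)\right)=\mathcal O\!\left(h\epsilon+\frac{\epsilon^2}{\kappa\tau}\right).\qquad\square$$
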